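# A short proof of identifiability of logistic regression with Gaussian Berkson error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study logistic regression in which the regressor has a homoscedastic normal error of Berkson type. Shklyar (2015) proved that, when the error variance is unknown, four distinct values of the observed regressor determine the regression coefficients. When the variance is known, two values suffice.

We give a short self-contained proof of both statements, in the functional and in the structural model.

The proof bounds the number of intersections of two regression curves by the number of zeros of a sum of four exponentials. Its only tools are completing the square and Rolle's theorem.

**Keywords:** Logistic regression, Berkson model, errors in variables, identifiability, rule of signs

**2020 MSC:** 62J12

## 1 Introduction

**Statistical model.** Let $\Lambda(t)=e^t/(1+e^t)$. In the $n$th trial, $n=1,\dots,N$, one records a surrogate regressor $X_n^{\rm obs}$ and a response $Y_n\in\{0,1\}$. They are linked through an unobserved regressor $X_n$:
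$$
X_n=X_n^{\rm obs}+U_n,\qquad
\mathsf P\bigl(Y_n=1\mid X_n^{\rm obs},X_n\bigr)=\Lambda(\beta_0+\beta_1X_n).
$$
Here $U_n\sim N(0,\tau^2)$ with $\tau^2\ge0$, and $U_n$ and $X_n^{\rm obs}$ are independent. The model is *functional* if the $X_n^{\rm obs}$ are fixed numbers, and *structural* if they are i.i.d. random variables.

Write $\vec\beta=(\beta_0,\beta_1)^\top$. A function of the parameters is *identifiable* if the distribution of the observations determines its value.

**Overview.** Binary regression with Berkson error was studied by Burr [1]. Küchenhoff [5] treated identifiability of logistic regression with classical error. The book [2] is a general reference on measurement error.

The theorems proved below are due to Shklyar. Our Theorems 2, 3, 5 and 6 are Theorems 1, 2, 5 and 6 of [10], with the same hypotheses and conclusions. The case of known $\tau^2$ rests there on the earlier paper [9]. The main result of [10] is the case of unknown $\tau^2$, and we know of no other earlier proof of it.

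That proof finds the sign of the third logarithmic derivative of the smoothed logistic density. The derivative is expressed as a conditional third moment, a criterion for positive skewness is proved, and the criterion is verified for the conditional law. The resulting inequality gives the convexity pattern of an implicit function, and a case analysis then bounds the number of intersections of two regression curves.

We count the intersections directly, and neither use nor reprove these auxiliary results. We remove the Gaussian smoothing common to the two curves, so that one of them becomes exactly logistic. After multiplication by the denominator of this logistic curve, the difference of the curves is again a Gaussian convolution, now of an elementary function. This is identity (6), the new step of the proof.

The other ingredients are known.

- Lemma 1 is a weak form of Laguerre's rule of signs [6] and of the variation-diminishing property of the normal kernel; see [8, Part V, Chapter 1] and [4]. Its standard proof is given in full in Appendix A.
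- Kalai, Moitra and Valiant [3] removed the smallest variance before counting zeros in their work on normal mixtures.
- Formula (2) is the usual exponential tilting of the normal law. It also underlies the shift recurrence for the logistic-normal integral; see Pirjol [7].

## 2 Convolution with normal density

Let $\mathcal E$ be the class of continuous functions $h:\mathbb R\to\mathbb R$ such that $|h(x)|\le Ce^{C|x|}$ for some constant $C$. For $h\in\mathcal E$ and $v\ge0$, put
$$
S_vh(x)=\mathsf E\,h(x+\xi),\qquad \xi\sim N(0,v).
$$
The operator $S_v$ is linear, maps $\mathcal E$ into itself and preserves constants, and $S_0$ is the identity. Adding independent normal variables gives
$$
S_{u+v}=S_uS_v. \tag{1}
$$

An exponential factor can be moved inside $S_v$. For every $b\in\mathbb R$,
$$
e^{bx}\,S_vh(x)=S_v\tilde h(x),\qquad\text{where }\ \tilde h(t)=e^{bt-b^2v/2}\,h(t-bv). \tag{2}
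$$
This is trivial for $v=0$. For $v>0$, the density $\varphi_v$ of $N(0,v)$ satisfies
$$
e^{bx}\varphi_v(t-bv-x)=e^{bt-b^2v/2}\varphi_v(t-x).
$$
Multiplying by $h(t-bv)$ and integrating over $t$ gives (2).

Let $Z(h)\in\{0,1,\dots,\infty\}$ denote the number of distinct real zeros of $h$, whether or not $h$ changes sign at them.

**Lemma 1.**

1) *If $G(x)=\sum_{j=0}^kA_je^{\lambda_jx}$, with real $A_j$ and $\lambda_j$, is not identically zero, then $Z(G)\le k$.*

2) *If $h\in\mathcal E$ and $v\ge0$, then $Z(S_vh)\le Z(h)$.*

The proof is in Appendix A.

Averaging over $U_n$ shows that $\mathsf P(Y_n=1\mid X_n^{\rm obs})=p(X_n^{\rm obs})$, where
$$
p(x)=\mathsf E\,\Lambda\bigl(\beta_0+\beta_1(x+U_n)\bigr)
$$
is the *regression curve*. From now on we compare two values $(a,b,\tau_1^2)$ and $(c,d,\tau_2^2)$ of the parameter $(\beta_0,\beta_1,\tau^2)$. Their regression curves are
$$
p_1=S_{\tau_1^2}f,\quad p_2=S_{\tau_2^2}g,\qquad\text{where }\ f(x)=\Lambda(a+bx),\quad g(x)=\Lambda(c+dx).
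$$
If the two values give the same distribution of the observations, then
$$
p_1(X_n^{\rm obs})=p_2(X_n^{\rm obs}),\qquad n=1,\dots,N. \tag{3}
$$
In the structural model, (3) holds almost surely, because the law of $(X_n^{\rm obs},Y_n)$ determines both the law of $X_n^{\rm obs}$ and, up to a null set, the conditional probability.

## 3 Identifiability for known $\tau^2$

**Theorem 2** ([10]). *Let $\tau^2$ be known. In the functional model, $\vec\beta$ is identifiable whenever the $X_n^{\rm obs}$ take at least two distinct values.*

**Proof.** Let $\tau_1^2=\tau_2^2=\tau^2$ and $(a,b)\ne(c,d)$. The equation $f(x)=g(x)$ is equivalent to $a+bx=c+dx$. By part 2) of Lemma 1,
$$
Z(p_1-p_2)=Z\bigl(S_{\tau^2}(f-g)\bigr)\le Z(f-g)\le1. \tag{4}
$$
Thus (3) cannot hold. ∎

**Theorem 3** ([9, 10]). *Let $\tau^2$ be known. In the structural model, $\vec\beta$ is identifiable whenever $X_1^{\rm obs}$ is not almost surely constant.*

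**Proof.** If $(a,b)\neq(c,d)$, then (3) and (4) would force $X_1^{\rm obs}$ to be almost surely constant. ∎

## 4 Identifiability for unknown $\tau^2$

**Lemma 4.** *If $p_1$ and $p_2$ agree at four distinct points, then*
$$
a=c,\qquad b=d,\qquad b^2\tau_1^2=d^2\tau_2^2 .
$$

**Proof.** By symmetry, we may assume that $v=\tau_2^2-\tau_1^2\ge0$. By (1),
$$
p_1-p_2=S_{\tau_1^2}(f-S_vg). \tag{5}
$$
Multiply $f-S_vg$ by the denominator of $f$ and apply (2) with $h=1-g$:
$$
\bigl(1+e^{a+bx}\bigr)\bigl(f(x)-S_vg(x)\bigr)
=e^{a+bx}\,S_v(1-g)(x)-S_vg(x)=S_vr(x), \tag{6}
$$
where $r\in\mathcal E$ is given by
$$
r(t)=\frac{e^{a+bt-b^2v/2}}{1+e^{c+dt-bdv}}-\frac{e^{c+dt}}{1+e^{c+dt}}.
$$
Part 2) of Lemma 1, applied to (5) and then to (6), gives
$$
4\le Z(p_1-p_2)\le Z(f-S_vg)=Z(S_vr)\le Z(r).
$$

Put $A=e^{a-c-b^2v/2}$ and $B=e^{-bdv}$. After clearing denominators, the equation $r(t)=0$ becomes
$$
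Ae^{(b-d)t}\bigl(1+e^{c+dt}\bigr)=1+Be^{c+dt}.
$$
This equation has four exponential terms and at least four solutions. By part 1) of Lemma 1, it holds for all $t$. Dividing by $1+e^{c+dt}$, we obtain
$$
Ae^{(b-d)t}=1+(B-1)g(t),\qquad t\in\mathbb R. \tag{7}
$$

The right-hand side of (7) is bounded, so $b=d$. Then $(B-1)g$ is constant, so $B=1$ or $d=0$. In either case $b^2v=0$ and $B=1$. Now (7) gives $A=1$, that is, $a=c$. Finally, $d^2\tau_2^2-b^2\tau_1^2=b^2v=0$. ∎

**Theorem 5** ([10]). *In the functional model, $\vec\beta$ and $\beta_1^2\tau^2$ are identifiable whenever the $X_n^{\rm obs}$ take at least four distinct values.*

**Proof.** Suppose that two parameter values give the same distribution of the observations. By (3), their regression curves agree at four distinct points, and Lemma 4 applies. ∎

**Theorem 6** ([10]). *In the structural model, $\vec\beta$ and $\beta_1^2\tau^2$ are identifiable whenever $\mathsf P(X_1^{\rm obs}\in T)<1$ for every set $T$ of at most three points.*

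**Proof.** Suppose that two parameter values give the same distribution of the observations. By (3), $X_1^{\rm obs}$ lies almost surely in the set $\{x:p_1(x)=p_2(x)\}$. This set therefore has at least four points, and Lemma 4 applies. ∎

In both models, $\tau^2$ itself is thus determined if $\beta_1\ne0$. If $\beta_1=0$, the distribution of the observations does not depend on $\tau^2$.

## A Counting zeros by Rolle's theorem

**Proof of Lemma 1.** Let $D=\mathrm d/\mathrm dx$. For a smooth function $G$ and a real number $\lambda$,
$$
\bigl(e^{-\lambda x}G\bigr)'=e^{-\lambda x}(D-\lambda)G.
$$
By Rolle's theorem, $Z(G)\le Z\bigl((D-\lambda)G\bigr)+1$. Hence, for $P(t)=\prod_{j=1}^m(t-\lambda_j)$ with real $\lambda_j$ (and $P=1$ if $m=0$),
$$
Z(G)\le m\quad\text{whenever } P(D)G \text{ has no real zeros.} \tag{8}
$$

1) After collecting equal exponents and dropping zero terms, we may assume that the $\lambda_j$ are distinct and $A_0\ne0$. Take $P(t)=\prod_{j=1}^k(t-\lambda_j)$. Then $P(D)G(x)=A_0P(\lambda_0)e^{\lambda_0x}$ has no zeros, and (8) gives $Z(G)\le k$.

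2) We may assume that $v>0$ and $Z(h)<\infty$. The function
$$
G(x)=\int_{-\infty}^\infty e^{xt}h(t)\varphi_v(t)\,\mathrm dt=e^{vx^2/2}\,(S_vh)(vx)
$$
has as many zeros as $S_vh$. Let $\lambda_1,\dots,\lambda_m$ be the zeros at which $h$ changes sign, and take $P(t)=\prod_{j=1}^m(t-\lambda_j)$. The product $Ph$ does not change sign and has only finitely many zeros. Since $h\in\mathcal E$, we may differentiate under the integral sign, and
$$
P(D)G(x)=\int_{-\infty}^\infty e^{xt}P(t)h(t)\varphi_v(t)\,\mathrm dt\ne0\qquad\text{for all }x.
$$
By (8), $Z(S_vh)=Z(G)\le m\le Z(h)$. ∎
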